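# The Long-Run Cost of a Finite Markov Decision Process Behind an Overloaded Channel Forgets the Delay Law as the Initial Delay Grows

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the serial model of random delays, the states of a Markov decision process (MDP) arrive in order, separated by independent, identically distributed idle gaps that do not depend on the process. Unless the gaps are always zero, the backlog grows without bound. We ask how much the gap law then matters for the long-run average cost. For every finite MDP with $n$ states and every such law, the optimal cost with initial delay $d$ is within $O((\log d)^{n-2}/d)$ of the cost that can be guaranteed knowing only that each state eventually arrives. One fixed MDP shows that this rate is sharp up to the power of the logarithm. Two consequences hold at every fixed $d$. First, the optimal cost is continuous in the gap law, except possibly at zero gaps. Second, if delay is free under one law of unbounded support, then it is free under every channel. The proof lets a slow channel imitate a fast one by hiding long pauses in the noise of the process.**

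***Index Terms*—Average cost, Markov decision processes (MDPs), random delays, serial channels.**

## I. Introduction

A Markov decision process (MDP) [1] consists of a finite state space $S$, a finite action set $A$, a family $P_A$ of transition matrices, and a cost function $g$. The standard theory supposes that each state is seen before the next action is chosen. When states are reported with a constant delay, an ordinary MDP is recovered by appending to the last reported state the actions taken since [2], [3].

Katsikopoulos and Engelbrecht [4] extended this construction to random delays. Their channel is *serial*: states are delivered in order, and a random number $O$ of idle stages separates consecutive deliveries. For example, a laboratory may receive one specimen a day and return at most one result a day. A lost day is never recovered, so the delay grows at least linearly unless $O$ is always zero.

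In [4], this growth is avoided by freezing the process whenever the backlog reaches a bound. Chen *et al.* [5] use the same type of channel over a finite horizon. Nath *et al.* [6] give the growth as a reason for adopting a different model.

Suppose instead that the process is left running and is judged by its long-run average cost, a criterion that [4] leaves open. *Does it matter how fast the laboratory falls behind?*

There are reasons to expect that it does. If the mean gap is $\mu$, about $t/(1+\mu)$ states are known at stage $t$, so channels with different means drift apart without bound. Unstable linear systems have critical data rates and critical arrival probabilities [7], [8]. In stochastic games, the growth rate of a lag in observing the opponent affects what a player can guarantee [9]. And for each $d$ there is an MDP in which delay $d+1$ is much worse than delay $d$ [5].

Here, we show that for a fixed finite MDP the effect of the gap law vanishes as the initial delay grows, and we find the rate up to logarithmic factors. In this limit, a channel that loses one stage in a thousand is no better than one that loses a thousand stages per observation. The common cost is, in general, neither the cost of control without observations nor the limit of the costs under constant delays. We know of no earlier comparison of this kind.

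The closest precedent for the method is due to Holtmann, Kaiser, and Thomas [10]. They reduce unbounded lookahead in regular games to constant lookahead by exchanging words that an automaton cannot distinguish. In an MDP, such an exchange changes probabilities, and the errors must be summed over infinitely many exchanges. We control them by randomizing the place of the exchange and applying a bound of Steinke, Vadhan, and Wan [11], which comes from the coin problem for branching programs [12], [13]. Our benchmark, in which everything is seen eventually, is a one-player analog of Shmaya's eventual perfect monitoring [14].

Section II defines the model and shows that finitely many stages of feedback are nearly enough. Section III derives the main result. Section IV shows in what senses it is sharp, and Section V summarizes.

## II. Serial Channels Without Freezing

### A. The Model

Fix an MDP with $n=|S|\ge2$, costs $0\le g\le1$, and a known initial state $s_0$. For a word $w$ over $A$, let $P_w$ be the product of the corresponding transition matrices. Total variation distance is denoted by $\|\cdot\|$.

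A *channel* is a random sequence $T$ of integers $1\le T_1<T_2<\cdots$, independent of the noise that drives the transitions. State $s_i$ arrives at stage $T_i$, in time for the action of that stage. A *policy* selects every action, from stage $0$ on, using the states that have arrived, their arrival times, and private randomness. As in [4], costs give no earlier information about states. Let

$$J_H(\pi,T)=\frac1H E\sum_{t<H}g(s_t,a_t),\qquad J(\pi,T)=\limsup_{H\to\infty}J_H(\pi,T),\qquad v(T)=\inf_\pi J(\pi,T).$$

The channel with initial delay $d\ge0$ and gap law $p$ is

$$T_i=d+i+O_1+\cdots+O_i,\tag{1}$$

where the $O_i$ are independent with law $p$ on $\{0,1,\dots\}$. We write $v(p,d)$ for its optimal cost. No moments are assumed. With $\delta_k$ the point mass at $k$, the law $\delta_0$ gives the constant delay $d$.

A channel is *overloaded* if $T_i-i\to\infty$ almost surely. This holds in (1) for every $p\ne\delta_0$. Finally, define

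$$v^*=\inf_\pi\sup_T J(\pi,T),$$

where the supremum is over all channels. This is the cost that can be guaranteed by a decision maker who knows only that every state will arrive. Clearly, $v(T)\le v^*$.

### B. Eventually Open-Loop Policies

Call a policy *eventually open-loop* if, for some fixed stage $t^*$, none of its actions uses observations received after $t^*$.

Let $u_K(b)$ be the least expected average cost of $K$ actions fixed in advance, when the initial state has distribution $b$. Rosenberg, Solan, and Vieille [15] proved that $u_K(b)$ converges to a limit $u(b)$. They also proved that, for every $\delta>0$, some policy using no observations has long-run cost at most $u(b)+\delta$ from $b$. All these costs are $1$-Lipschitz in $b$ for the $\ell_1$ norm, so the convergence is uniform.

*Lemma 1:* If $T$ is overloaded, then $\inf_\pi J_H(\pi,T)\to v(T)$, and $v(T)$ is the infimum of $J(\pi,T)$ over eventually open-loop policies.

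*Proof:* Let $\bar v$ be the latter infimum. Since $\limsup_H\inf_\pi J_H\le v(T)\le\bar v$, it suffices to show that $\liminf_H\inf_\pi J_H\ge\bar v$.

Fix $\delta>0$, an integer $K$ with $|u_K-u|\le\delta$ everywhere, and an integer $r\geq1$. Given a policy $\pi$ and a stage $t$, let $\pi'$ run $\pi$ while hiding from it the arrivals of $s_{t+1},s_{t+2},\dots$. Let $\mathcal H_j$ be generated by the private randomness and the unhidden observations up to stage $t+jK$. Under $\pi'$, put

$$\beta_j=Pr(s_t\in\cdot\mid\mathcal H_j),\qquad M_j=P_{a_t\cdots a_{t+jK-1}}.$$

The state $s_t$ and all the $\mathcal H_j$ are jointly independent of the transition noise from stage $t$ on. Hence $s_{t+jK}$ has distribution $\beta_jM_j$ given $\mathcal H_j$, and distribution $\beta_{j+1}M_j$ given $\mathcal H_{j+1}$.

The decision maker could follow $\pi'$ until stage $t+jK$ and then switch to a nearly optimal observation-free policy for $\beta_jM_j$. Therefore, $E\,u(\beta_jM_j)\ge\bar v$.

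The $K$ actions that $\pi'$ takes from stage $t+jK$ are $\mathcal H_{j+1}$-measurable. Their expected average cost is thus at least

$$E\,u_K(\beta_{j+1}M_j)\ge\bar v-\delta-E\|\beta_{j+1}-\beta_j\|_1 .$$

Since $\beta_j$ is a martingale of probability vectors, $\sum_jE\|\beta_{j+1}-\beta_j\|_2^2\le1$. By the Cauchy–Schwarz inequality, the last term above averages at most $\sqrt{n/r}$ over $j<r$.

Finally, $\pi$ and $\pi'$ agree before stage $t+rK$ unless $T_{t+1}<t+rK$. So the expected average cost of $\pi$ over the $rK$ stages starting at $t$ is at least

$$\bar v-\delta-\sqrt{n/r}-Pr(T_{t+1}<t+rK).$$

The probability tends to zero as $t\to\infty$, and it does not depend on $\pi$. Averaging over consecutive intervals of length $rK$, and then letting $r\to\infty$ and $\delta\to0$, completes the proof. ■

Note that $(1-\gamma)$ times the $\gamma$-discounted cost is the average of the $J_H$ with weights $(1-\gamma)^2H\gamma^{H-1}$. Thus, for overloaded channels, $v(T)$ is also the limit of the normalized optimal discounted cost as $\gamma\to1$.

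## III. Imitating a Faster Channel

A decision maker with a slow channel would like to stop the process until the reports catch up. The process cannot be stopped, and there may be no harmless action with which to wait. We show that every long word can nevertheless be lengthened at will, at a random place, with almost no effect on the distribution of the final state.

### A. Pauses

Let $m=2^{n^2}$, and call a word of length $m$ a *block*. The *pattern* of a matrix is the set of positions of its positive entries.

Among the $m+1$ prefixes of a block $y$, two have matrices with the same pattern. The first repetition gives a factorization $y=y_1zy_2$, with $z$ nonempty, in which $P_{y_1z}$ and $P_{y_1}$ have the same pattern. We call $z$ the *loop* of the block. Its end can be recognized while the block is being played.

A *stretching* of $y$ is any word $y_1z^ky_2$ with $k\ge1$. The pattern of a product is determined by the patterns of its factors, so every stretching has the same pattern as $y$.

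We use the following result [11, Theorem 1.5]. Fix $s\in S$, a set $X\subseteq S$, and maps $\phi_i^{\pm}:S\to S$ for $1\le i\le r$, where $r\ge2$. For $\xi\in\{\pm1\}^r$, let $f(\xi)$ indicate whether $\phi_r^{\xi_r}\circ\cdots\circ\phi_1^{\xi_1}(s)\in X$. Then, for uniform $\xi$,

$$\sum_{i=1}^r\big|E[\xi_if(\xi)]\big|\le c_n(\log r)^{n-2},\tag{2}$$

where $c_n$ depends only on $n$.

*Lemma 2:* Divide a word $w$ of length $\ell\ge2m$ into $r=\lfloor\ell/m\rfloor$ blocks and a remainder. For each $i$, let $w^{(i)}$ be obtained from $w$ by any stretching of the $i$th block. Then, for every $s$,

$$\Big\|\frac1r\sum_{i=1}^rP_{w^{(i)}}(s,\cdot)-P_w(s,\cdot)\Big\|\le\varepsilon(\ell):=C_0\frac{(\log\ell)^{n-2}}{\ell},$$

where $C_0$ depends only on the MDP.

*Proof:* Let $\rho$ be the least positive transition probability, and let $\kappa=\rho^{-m}$. Let $B_i$ and $B_i'$ be the matrices of the $i$th block and of its stretching. They have the same pattern, and the positive entries of $B_i$ are at least $1/\kappa$. Hence $B_i'\le\kappa B_i$ entrywise, however long the stretching is. It follows that

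$$B_i^{\pm}=B_i\pm(B_i'-B_i)/\kappa$$

are stochastic matrices with average $B_i$.

Fix $X\subseteq S$. Let $F(\xi)$ be the probability of moving from $s$ into $X$ under $B_1^{\xi_1},\dots,B_r^{\xi_r}$, followed by the remainder of $w$. Every stochastic matrix is an average of maps $S\to S$. Choosing these maps independently, and absorbing the map of the remainder into the target set, exhibits $F$ as an average of functions to which (2) applies. So $F$ satisfies (2). Moreover,

$$E[\xi_iF(\xi)]=\big(P_{w^{(i)}}(s,X)-P_w(s,X)\big)/\kappa .$$

The distance in question is therefore at most $\kappa c_n(\log r)^{n-2}/r$. Since $\ell/(2m)\le r\le\ell$, the lemma follows. ■

### B. The Imitation

We now run a policy designed for one channel, $\tilde T$, on another channel, $T$. The policy is given a virtual clock, which stops during pauses, and a virtual sequence of states, from which the pauses have been erased.

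*Lemma 3:* Let $\tilde T$ be overloaded. Let $0\le N=t_0<t_1<\cdots$ be integers with $\ell_j=t_{j+1}-t_j\ge2m$, and let

$$G=\{\tilde T_{t_j+1}\ge t_{j+2}\text{ for all }j\ge0\}.$$

For every $\delta>0$, there is a policy $\hat\pi$ such that

$$J(\hat\pi,T)\le v(\tilde T)+Pr(G^c)+\sum_{j\ge0}\varepsilon(\ell_j)+\delta$$

for every channel $T$ whose first $N$ arrival times have the same joint law as those of $\tilde T$.

*Proof:* By Lemma 1, choose an eventually open-loop policy $\pi$ with $J(\pi,\tilde T)\le v(\tilde T)+\delta$. Let $t^*$ be its last stage of feedback, and choose $k\ge2$ with $t_k>t^*$. The virtual stages in $[t_j,t_{j+1})$ form *window* $j$.

The policy $\hat\pi$ feeds virtual states $\tilde s_i$ to $\pi$ at virtual stages $\tilde T_i$, and plays the actions that $\pi$ returns. It follows four rules.

1. For $i\le N$, set $\tilde s_i=s_i$ and $\tilde T_i=T_i$. When $s_N$ arrives, sample the remaining $\tilde T_i$ privately from their conditional law.
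2. For $j\le k$, let $R_j$ be the real stage at which window $j$ begins, and set $\tilde s_{t_j}=s_{R_j}$.
3. In each window $j<k$, choose one block uniformly at random. On reaching the end of its loop, stop the virtual clock and repeat the loop until $s_{R_j}$ has arrived. Then resume.
4. Let $w_j$ be the word that $\pi$ returned in window $j<k$. Once $s_{R_j}$ and $s_{R_{j+1}}$ have arrived, sample the virtual states inside the window from the chain driven by $w_j$, conditioned on these two endpoints.

The conditioning in rule 4 is legitimate because stretching preserves patterns. There are no pauses after window $k-1$. If $\pi$ ever needs a virtual state that is unavailable, $\hat\pi$ plays arbitrarily from then on.

We first check that this does not happen on $G$. The virtual clock never runs ahead of the real one, so the first $N$ states are available on time. On $G$, the virtual states with indices in $(t_j,t_{j+1}]$ are not needed before virtual stage $t_{j+2}$. If $j+1<k$, the pause in window $j+1$ has made them available by then. If $j+1\ge k$, they are never needed, because $t_{j+2}>t^*$.

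Next, condition on $T$, on a realization of $\tilde T$ in $G$, and on the private randomness of $\pi$. For $j<k$, condition also on the real trajectory up to $R_j$ and the virtual trajectory up to $t_j$. The definition of $G$ ensures that $w_j$ is now determined. For each choice of block, the number of repetitions is determined as well.

Lemma 2 therefore shows that the law of $\tilde s_{t_{j+1}}$ is within $\varepsilon(\ell_j)$ of $P_{w_j}(\tilde s_{t_j},\cdot)$. Given that endpoint, rule 4 produces exactly the correct law for the intermediate states. Coupling one window at a time, we can make the virtual trajectory up to $t_k$ equal a true trajectory of $\pi$ under $\tilde T$, except with probability at most $Pr(G^c)+\sum_j\varepsilon(\ell_j)$.

When the coupling succeeds, the real process at stage $R_k$ and the true process at stage $t_k$ are in the same state and go on to play the same infinite word. We give them the same transition noise from then on. Their average costs over the first $H$ stages then differ by at most $\min(1,2R_k/H)$. Every pause ends, so $R_k$ is finite, and the expectation of this bound tends to zero. ■

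Note that the pauses may occupy almost all the time before $R_k$, and may be very costly. Lemma 1 is what allows us to ignore these costs.

### C. The Main Result

In (1), the windows can be taken to grow geometrically, which makes the errors summable.

*Result 1:* Let $p(0)\le1-\lambda$, where $\lambda>0$. There is a constant $C$, depending only on the MDP and on $\lambda$, with the following property. For all $d,N\ge0$ with $D=d+N\ge2$, a single policy $\hat\pi$ satisfies

$$J(\hat\pi,T)\le v(p,d)+C\frac{(\log D)^{n-2}}{D}$$

for every channel $T$ whose first $N$ arrival times are distributed as in (1). In particular, taking $N=0$ and $d\ge2$,

$$0\le v^*-v(p,d)\le C\frac{(\log d)^{n-2}}{d}.\tag{3}$$

*Proof:* Let $\eta=\lambda/12$. By enlarging $C$, we may assume that $\eta D\ge2m$. Apply Lemma 3 to the channel (1), with $\delta=1/D$ and $\ell_j=\lfloor\eta(d+t_j)\rfloor$. Since $\ell_j\ge\eta(d+t_j)/2$, we have

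$$D(1+\eta/2)^j\le d+t_j\le D(1+\eta)^j .$$

Consequently, $\sum_j\varepsilon(\ell_j)=O((\log D)^{n-2}/D)$.

Also, $\ell_j+\ell_{j+1}\le3\eta(d+t_j)$. So $G$ holds whenever

$$d+O_1+\cdots+O_i\ge\frac\lambda4(d+i)\qquad\text{for all }i>N .$$

This inequality is automatic for $i\le d$. For $i>\max(d,N)\ge D/2$, it can fail only if fewer than $\lambda(i-1)/2$ of $O_2,\dots,O_i$ are positive. By Chernoff's bound, this has probability at most $e^{-\lambda(i-1)/8}$. Summing over $i$ gives $Pr(G^c)=O(e^{-\lambda D/16})$. ■

Note that the policy for $N=0$ needs no knowledge of the actual channel. Note also that the proof remains valid if $O_1$ is replaced by zero.

Although (3) is asymptotic, Result 1 has consequences at every initial delay, including $d=0$. The first is that the optimal cost cannot jump at a critical speed of an overloaded channel.

*Corollary 1:* For every $d$, the function $p\mapsto v(p,d)$ is continuous in total variation at every $p\ne\delta_0$. On each set $\{p:p(0)\le1-\lambda\}$ with $\lambda>0$, it is Hölder continuous with every exponent below $1/2$, uniformly in $d$.

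*Proof:* Let $p$ and $q$ be distinct laws in this set, and let $N\ge2$. Consider the channel whose first $N$ gaps have law $p$ and whose later gaps have law $q$. It can be coupled to agree with the channel of law $q$, except with probability $N\|p-q\|$. By Result 1 and symmetry,

$$|v(p,d)-v(q,d)|\le N\|p-q\|+O\big((\log N)^{n-2}/N\big),$$

uniformly in $d$. Take $N$ of order $\|p-q\|^{-1/2}$. ■

The second consequence is exact. Let $v_0$ be the optimal long-run cost without delay.

*Corollary 2:* If $v(p,d)=v_0$ for some $d$ and some $p$ of unbounded support, then $v^*=v_0$. Hence $v(T)=v_0$ for every channel $T$.

*Proof:* Let $T$ be the channel (1), and let $T^k$ be that channel conditioned on $O_1=k$. Then

$$\inf_\pi J_H(\pi,T)\ge\sum_kp(k)\inf_\pi J_H(\pi,T^k).$$

Lemma 1 and dominated convergence give $v_0\ge\sum_kp(k)v(T^k)$. A decision maker without delay can imitate any channel, so every channel has optimal cost at least $v_0$. Thus $v(T^k)=v_0$ for arbitrarily large $k$.

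Now, $T^k$ is the channel with initial delay $d+k$ and first gap zero. By the note after Result 1, $v^*-v(T^k)\to0$ as $k\to\infty$. ■

For example, if geometric gaps of mean $10^{-6}$ cost nothing in the long run, then no channel does.

## IV. Sharpness

### A. The Rate

We construct an MDP in which the decision maker must wait for a password, and in which a wait of $L$ stages allows a saving of order at most $(\log L)/L$.

There are four actions: *extend*, *close*, and the *answers* $0$ and $1$. Every nonabsorbing state costs $1/2$. Thus $1/2-J$, which we call the *gain*, is the expected saving relative to $1/2$ at absorption, counted as zero if absorption never occurs.

*Phase 1.* State $s_1$ contains a uniform bit, the first password, which is kept until an answer is given. A wrong answer leads to absorption at cost $1$. A right answer starts Phase 2.

*Phase 2.* Its first state, $s_\sigma$, contains a fresh password, which is also kept. The stages are divided into *runs*, each ended by an action other than *extend*. Run $i$ has four flags $U_i,U_i',W_i,W_i'$. They start at $1$, and at every stage of the run each is multiplied by its own fair bit. A run of length $h_i$, fixed in advance, thus ends with independent flags of mean $x_i=2^{-h_i}\le1/2$.

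The flags $W_i,W_i'$ are stored during the next run. At the end of each run $i\ge2$, the process makes the *comparison*

$$Z_i=(U_i-W_{i-1})(U_i'-W_{i-1}').$$

If $Z_i\ne0$, it is absorbed at cost $(1+Z_i)/2$. If it is not absorbed and the run was ended by an answer, it is absorbed at cost $1$ for a wrong answer, and at cost $1/2-W_iW_i'/8$ for a right one.

This MDP has finitely many states. When the runs are fixed in advance, the $Z_i$ are independent, and

$$E Z_i=(x_i-x_{i-1})^2,\qquad Pr(Z_i\ne0)=(x_i+x_{i-1}-2x_ix_{i-1})^2\ge x_i^2.\tag{4}$$

*Result 2:* For this MDP and every law $p$ of finite mean, there are $k\ge1$ and $c>0$ such that, for all large $d$,

$$v^*-v(p,d)\ge v(\delta_k,d)-v(p,d)\ge c\,\frac{\log d}{d}.$$

*Proof:* First, consider the law $p$, with mean $\mu$. Wait for the first password and answer it. Then play runs of a fixed length $h$, where $d/\log d\le4^h<4d/\log d$. Once the second password has arrived, end the current run with the right answer.

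By (4), each comparison has mean zero and absorbs with probability at most $4^{1-h}$. For large $d$, the law of large numbers shows that the second wait is at most $(2+\mu)d$ with probability at least $1/2$. There are then $O(d/\log d)$ comparisons, and all are survived with probability bounded away from zero. The final answer saves $4^{-h}/8$ on average. So the gain is at least $c_p(\log d)/d$, for some $c_p>0$.

Now consider $\delta_k$, for which $T_i=d+(k+1)i$. We bound the gain of any policy, which we may take to be deterministic. Answering the first password before it arrives is wrong with probability $1/2$ and gives gain at most zero. Otherwise, condition on the first password. If Phase 2 is reached, then $\sigma>d$. The second password arrives at stage $\sigma+L$, where $L=d+k\sigma\ge kd$. The first $L$ actions of Phase 2 are therefore fixed in advance.

Later actions may use feedback, which we handle as follows. Suppose that run $i$ ends at stage $t$, with the process still in Phase 2. Condition on this event, on the passwords, and on all bits drawn before stage $t/2$. The passwords and these bits determine the actions up to $t$. The flags $W_{i-1},W_{i-1}',U_i,U_i',W_i,W_i'$ remain independent, because earlier comparisons used other bits. With $\theta=2^{-t/4}$, we claim that, under this conditioning,

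$$E[W_iW_i']\le x_i^2+\theta,\qquad EZ_i\ge(x_i-x_{i-1})_+^2-3\theta\quad(i\ge2).\tag{5}$$

The first inequality holds because run $i$ either lies within $[t/2,t]$ or covers that interval. For the second, there are three cases.

- If runs $i-1$ and $i$ both lie within the interval, (4) applies.
- If run $i$ has at least $t/4$ stages in the interval, then $Z_i\ge-U_i-U_i'$ gives $EZ_i\ge-2\theta$, while $x_i\le\theta$.
- Otherwise, run $i$ lies within the interval and run $i-1$ has at least $t/4$ stages there. Then $Z_i\ge U_iU_i'-W_{i-1}-W_{i-1}'$ gives $EZ_i\ge x_i^2-2\theta$.

An answer before stage $\sigma+L$ is a guess, and its expected contribution to the gain is nonpositive. Let $\mathcal E$ be the event that an answer is given in Phase 2 at stage $\sigma+L$ or later, and let $\nu$ be the run that it ends. Summing (5) over $t>d$, the gain is at most $EY+O(2^{-d/4})$, where

$$Y=\tfrac18x_\nu^2\,1_{\mathcal E}-\tfrac12\sum_i(x_i-x_{i-1})_+^2$$

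and the sum is over the comparisons made.

Suppose that $\mathcal E$ occurs and $x_i>x_{i-1}$ for some $i\le\nu$. For the last such $i$, we have $x_i-x_{i-1}\ge x_i/2\ge x_\nu/2$, so $Y\le0$. Thus $Y>0$ requires $\mathcal E$ and nondecreasing run lengths.

Let $h$ now be the greatest run length within the first $L$ actions, counting an unfinished run by its part so far. When $Y>0$, we have $x_\nu\le2^{-h}$. Moreover, $\mathcal E$ requires surviving at least $L/h-2$ comparisons fixed in advance, each of which absorbs with probability at least $4^{-h}$ by (4). Hence

$$EY\le\tfrac18\,4^{-h}\exp\big(-(L/h-2)4^{-h}\big)\le\frac{\log_2L}{L}.$$

For the last step, use $ye^{-yL/h}\le h/(eL)$ if $h\le\log_2L$, and $4^{-h}\le L^{-2}$ otherwise.

For large $d$, the gain under $\delta_k$ is therefore at most $\log_2(kd)/(kd)+O(2^{-d/4})$. Choosing $k>4/c_p$ completes the proof. ■

### B. Constant and Slowly Growing Delays

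A second MDP shows that some growth of the delay is necessary. It has a register that is either empty or holds a bit, and all nonabsorbing states cost $1$. The action *draw* fills the register with a fresh uniform bit. The action *wait* erases the bit with probability $1/2$. An answer has no effect on an empty register. Otherwise, it leads to absorption at cost $0$ if it matches the bit, and at cost $1$ if it does not.

A bit first held in $s_i$ survives until its report arrives with probability at most $E\,2^{-(T_i-i)}$. Answers given before the report are as likely to be wrong as right. Thus

$$\tfrac12-\sum_iE\,2^{-(T_i-i)}\le v(T)\le\tfrac12,\tag{6}$$

where the upper bound is attained by guessing. For $p\ne\delta_0$, the sum is $O(2^{-d})$, so $v^*=1/2$.

Under a constant delay, however, the decision maker can draw, wait for the report, answer, and repeat. Each attempt succeeds with the same positive probability and carries no risk. So $v(\delta_0,d)=0$ for every $d$, and the hypothesis $p\ne\delta_0$ cannot be removed from (3). The same policy achieves cost $0$ when the process is frozen at any finite backlog, as in [4]. Freezing therefore does not approximate the unfrozen long-run problem.

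If *wait* is changed so that it never erases the bit, then $v^*=0$, while the optimal cost without observations is $1/2$. So feedback can remain valuable in the limit (3).

For logarithmic growth, the speed of the channel does matter. In the original register MDP, let $T_i=i+d+\lceil c\log_2i\rceil$. If $c>1$, then (6) gives $v(T)\to1/2$ as $d\to\infty$. If $0<c<1$, the $j$th attempt starts at stage $O(j\log j)$ and succeeds with probability at least a constant times $(j\log j)^{-c}$. These probabilities have an infinite sum, so $v(T)=0$ for every $d$.

On the other hand, linear growth is more than is needed. For any finite MDP, let $T_i=i+d+\lceil i^\alpha\rceil$ with $1/2<\alpha<1$. Apply Lemma 3 with $N=0$ and $\ell_j=\lfloor(d+t_j^\alpha)/3\rfloor$. Then $G$ always holds, and $\ell_j$ is at least a constant times $d+j^{\alpha/(1-\alpha)}$. Hence $\sum_j\varepsilon(\ell_j)\to0$, and again $v(T)\to v^*$ as $d\to\infty$.

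## V. Summary

We considered a finite MDP observed through a serial channel with independent, identically distributed gaps, without freezing and under the long-run average cost. For every gap law other than $\delta_0$, the optimal cost converges, as the initial delay $d$ grows, to the cost that eventual delivery alone guarantees. The error is $O((\log d)^{n-2}/d)$, and for one fixed MDP it is at least of order $(\log d)/d$. At fixed $d$, the optimal cost is continuous in the gap law away from $\delta_0$. If delay is free under one law of unbounded support, it is free under every channel.

Practically, a nearly optimal policy for a heavily backlogged serial channel can be designed without knowing its gap law. Theoretically, two questions remain. One is the exact power of the logarithm in (3). The other is where, between logarithmic and square-root growth of the delay, the speed of the channel ceases to matter.
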